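# How Many Examples Does It Take to Find the Most Interesting Patterns? An Answer for Every Utility Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate $n$-best hypotheses problem asks for $n$ patterns that no omitted pattern beats by more than $\varepsilon$, using only a random sample of a database. We determine how many examples this takes when the utility is an *arbitrary* function of the contingency table. The utility need not be continuous, bounded or monotone. The answer is an explicit formula in the utility, the size and VC dimension of the hypothesis space, $n$, $\varepsilon$ and the failure probability $\delta$. One simple algorithm attains it, and no sequential algorithm improves on it by more than a factor that depends only on the number of classes. The two bounds hold at the same $\varepsilon$ if $n\le1/\delta$ or the VC dimension is unrestricted, and within a factor of two in $\varepsilon$ otherwise. For large finite hypothesis spaces we also obtain the exact leading constant. It follows that sampling is possible precisely for uniformly continuous utilities, and we derive the optimal sample sizes for the standard ones. The Gini and chi-square criteria, which had been declared impossible to sample, cost the same as accuracy.

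**Keywords:** Sampling, subgroup discovery, sample complexity, lower bounds, VC dimension.

## 1. Introduction

When a database is too large to be mined in full, a discovery algorithm can be run on a random sample. The user then needs a guarantee on the quality of the result, and wants it from as few examples as possible (Toivonen, 1996). If the utility of a hypothesis is an average over the records, classical tail bounds supply such guarantees (Maron and Moore, 1994). Most measures of interestingness are not averages, because they trade the size of a subgroup against the unusualness of its class distribution (Klösgen, 1996).

Scheffer and Wrobel (2002) posed the problem for utilities of any form. Their GSS algorithm finds $n$ approximately best hypotheses whenever the utility has a confidence interval that shrinks to zero. They derived such intervals for three families of utilities, argued that a fourth family admits no sampling algorithm, and proposed these results as a guide to choosing a utility. Later work replaced the size of the hypothesis space by its pseudodimension (Riondato and Vandin, 2020) or by Rademacher averages (Pellegrina et al., 2020).

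These sample sizes are upper bounds for particular kinds of utility. A large upper bound may reflect a hard utility or merely a loose analysis. The underlying question is therefore: *given a utility function, how many examples does the best algorithm need?*

We answer this question for all functions of the contingency table at once. Section 2 states the formula, and Section 3 gives the algorithm that attains it. In Section 4 we evaluate the formula for the common utilities and characterize those that cannot be sampled. Section 5 determines the leading constant, and Section 6 discusses related work. The lower bound, which is the main part of the argument, is proved in Appendix B.

## 2. The Cost of $n$-Best Hypotheses Problems

A record is a pair $(x,y)$ of an instance $x$ and a class $y\in\{1,\dots,c\}$. A database is a finite multiset of records. Its class frequencies $\pi_y>0$ are fixed and known, as the default probabilities are in Scheffer and Wrobel (2002). A hypothesis describes a set of instances, and different hypotheses may describe the same set.

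The *rate* $\alpha_y(h)$ is the fraction of the records of class $y$ that $h$ covers. The vector $\alpha(h)$ lies in $\mathcal Q=(\mathbb Q\cap[0,1])^c$ and determines the contingency table of $h$. For example, the generality is $g=\sum_y\pi_y\alpha_y$, the frequency of class 1 in the subgroup is $p=\pi_1\alpha_1/g$, and its default value is $p_0=\pi_1$. A *utility function* has the form $f(h)=F(\alpha(h))$, where $F:\mathcal Q\to\mathbb R$ is arbitrary.

**Definition 1 (Sample complexity)** *A sampling algorithm knows $F$ and the hypothesis space $H$. It draws records independently and uniformly, stops when it chooses, and returns a set $G\subseteq H$ of size $n$. It is* correct *if on every database, with probability at least $1-\delta$,*
$$f(h')\le f(h)+\varepsilon\quad\text{for all }h\in G,\ h'\in H\setminus G. \tag{1}$$
*Its* cost *is the supremum over databases of its expected number of draws. The* sample complexity *$m^*(\varepsilon)$ is the supremum, over all $H$ with $n<|H|\le N$ and VC dimension at most $d$, of the infimal cost of a correct algorithm.*

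Throughout we assume $0<\delta\le1/4$, $2n\le N\le\infty$ and $c<d<\infty$. If $d\ge\log_2N$, the VC dimension imposes no restriction, and we have the setting of Scheffer and Wrobel.

We write $\mathrm{KL}$ for relative entropy, $\mathrm{kl}(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}$ for its binary case, and $V(b)=b(1-b)$. For $0<b<1$ let
$$\Lambda_K(b)=\min\Big\{\ln K,\ d\ln\frac1{V(b)}\Big\},$$
and let $\Lambda_K(0)=\Lambda_K(1)=0$. This is the logarithm of the effective number of hypotheses of rate $b$ in a space of size $K$. Finally, let $W_K(b)=\Lambda_K(b)+\ln(1/\delta)$.

**Definition 2 (Selection modulus)** *The price of separating a good rate $a$ from a bad rate $b$ is*
$$T(a,b)=1+\frac{W_N(b)}{\mathrm{kl}(a\|b)}+\frac{W_n(a)}{\mathrm{kl}(b\|a)}, \tag{2}$$
*with $T(a,a)=\infty$. The* selection modulus *of $F$ is*
$$M(\varepsilon)=\sup_{\alpha,\beta\in\mathcal Q:\ F(\alpha)>F(\beta)+\varepsilon}\ \ \min_y\ \frac{T(\alpha_y,\beta_y)}{\pi_y}, \tag{3}$$
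*or zero if there is no such pair.*

The summands of Equation 2 pay for three things. We must see the class at all, none of $N$ bad hypotheses may look good, and none of $n$ good hypotheses may look bad. Equation 3 takes the hardest pair of tables and the class in which that pair is easiest to separate.

**Theorem 3 (Main theorem)** *There is a constant $C$, depending only on $c$, such that for every utility function and all $\pi,N,d,n,\varepsilon,\delta$ as above,*
$$\frac1C\,M(2\varepsilon)\ \le\ m^*(\varepsilon)\ \le\ C\,M(\varepsilon).$$
*If $n\le1/\delta$ or $d\ge\log_2N$, then moreover $m^*(\varepsilon)\ge M(\varepsilon)/C$.*

The upper bound is Theorem 5 below. The lower bounds are proved in Appendix B.

## 3. The Worst Plausible Utility Algorithm

GSS needs a confidence interval for the utility, which has to be derived anew for each $F$. We place a confidence region on the rates instead, and score each hypothesis by the lowest utility in its region. The regions come from the following inequality, which is proved in Appendix A.

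**Lemma 4** *There is an absolute constant $C_0\ge1$ with the following property. Take a family of at most $K$ sets with VC dimension at most $d$, a finitely supported distribution $P$, and the empirical distribution $\hat P$ of $k\ge1$ independent draws. With probability at least $1-\delta$, every set $h$ in the family satisfies*
$$k\,\mathrm{kl}\big(\hat P(h)\,\|\,P(h)\big)\le C_0\,W_K(P(h)).$$

Let $C_1=C_0(1+\ln 2c)$. Table 1 shows the algorithm.

**Table 1:** The WPU algorithm

---

**Input:** a budget $m$ and the parameters $n,N,d,\delta$. **Output:** $n$ hypotheses.

1. **Let** $k_y=\lfloor m\pi_y\rfloor$. **Draw** records until each class $y$ has occurred $k_y$ times.
2. **For** each $h\in H$:
   - (a) **Let** $\hat\alpha_y(h)$ be its rate on the first $k_y$ records of class $y$.
   - (b) Call $\beta\in\mathcal Q$ *plausible* for $h$ if $k_y\,\mathrm{kl}(\hat\alpha_y(h)\|\beta_y)\le C_1W_N(\beta_y)$ for all $y$ with $k_y>0$.
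   - (c) **Let** $L(h)$ be the infimum of $F(\beta)$ over all plausible $\beta$.
3. **Output** $n$ hypotheses with the largest scores $L(h)$.

---

The score depends only on the sample's contingency table, so WPU amounts to mining the sample with a modified utility. The tolerance $\varepsilon$ enters only through the budget.

**Theorem 5** *If $M(\varepsilon)<\infty$, then WPU with $m=8C_1M(\varepsilon)$ is correct and has cost at most $cm$.*

**Proof.** The expected number of draws is at most $\sum_yk_y/\pi_y\le cm$.

For correctness we first show that
$$\mathrm{kl}\Big(\frac{a+b}2\,\Big\|\,b\Big)\ge\frac18\,\mathrm{kl}(a\|b). \tag{4}$$
This is trivial for $b\in\{0,1\}$. Otherwise let $\phi(x)=x\ln x-x+1\geq0$, so that
$$\mathrm{kl}(a\|b)=b\,\phi\Big(\frac ab\Big)+(1-b)\,\phi\Big(\frac{1-a}{1-b}\Big). \tag{5}$$
The function $8\phi(\frac{1+x}2)-\phi(x)$ and its derivative vanish at $x=1$. It is convex on $[1/3,\infty)$, concave on $[0,1/3]$ and positive at $0$. It is therefore nonnegative, and Equation 4 follows.

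Fix a set $G^*$ of $n$ truly best hypotheses. Apply Lemma 4 to both $H$ and $G^*$ in each class with $k_y>0$, with failure probability $\delta/(2c)$ each time. With probability at least $1-\delta$, the true rates of every hypothesis are then plausible for it, and
$$k_y\,\mathrm{kl}(\hat\alpha_y(h)\|\alpha_y(h))\le C_1W_n(\alpha_y(h))\quad\text{for all }h\in G^*. \tag{6}$$

Suppose that on this event some $h\in G$ and $h'\notin G$ violate Equation 1. Then $G\ne G^*$. We may assume $h'\in G^*$, since otherwise any member of $G^*\setminus G$ is at least as good as $h'$. Now
$$L(h')\le L(h)\le f(h)<f(h')-\varepsilon.$$
So some $\beta$ is plausible for $h'$ and satisfies $F(\alpha)>F(\beta)+\varepsilon$, where $\alpha=\alpha(h')$.

By Equation 3, some class has $T(\alpha_y,\beta_y)\le\pi_yM(\varepsilon)$. For this class $k_y>8C_1(T(\alpha_y,\beta_y)-1)$, which gives
$$k_y\,\mathrm{kl}(\alpha_y\|\beta_y)>8C_1W_N(\beta_y),\qquad k_y\,\mathrm{kl}(\beta_y\|\alpha_y)>8C_1W_n(\alpha_y).$$
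Consider the midpoint of $\alpha_y$ and $\beta_y$. If $\hat\alpha_y(h')$ lies on the same side of it as $\alpha_y$, then Equation 4 and the first inequality show that $\beta$ is not plausible. Otherwise Equation 4 and the second inequality contradict Equation 6. ∎

## 4. Instantiations

By Theorem 3, finding the sample complexity of a utility is an exercise in calculus. In this section $c\ge2$, and implied constants may depend on $F$ and $\pi$. For $0<\sigma\le1/4$ let
$$w(\sigma)=\min\{\ln N,\ d\ln(1/\sigma)\}+\ln(1/\delta).$$

### 4.1 Functions with Bounded Growth

**Lemma 6** *Let $a\ne b$, $\Delta=|a-b|$ and $\sigma=V(\frac{a+b}2)$. Then $\Delta\le4\sigma$ and $T(a,b)=O(\sigma w(\sigma)/\Delta^2)$.*

**Proof.** The midpoint lies in $[\Delta/2,1-\Delta/2]$, so $\Delta^2\le\Delta\le4\sigma$. By concavity, $V\le2\sigma$ between $a$ and $b$. The second derivative of $\mathrm{kl}(\cdot\|b)$ is $1/V$, so both divergences in Equation 2 are at least $\Delta^2/(4\sigma)$. By symmetry, it only remains to show that for $0<b<1$,
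$$\frac{\ln(1/V(b))}{\mathrm{kl}(a\|b)}=O\Big(\frac{\sigma\ln(1/\sigma)}{\Delta^2}\Big).$$
This is immediate if $V(b)\ge\sigma^2/100$. Otherwise assume, by complementation, that $b\le1/2$. From $\sigma\le V(b)+\Delta/2$ we get $\Delta\ge\sigma$. Hence $b<\Delta^2/50$ and $a=b+\Delta$. Equation 5 gives $\mathrm{kl}(a\|b)\ge a\ln\frac a{eb}\ge\frac\Delta2\ln\frac1b$. The ratio is thus at most $4/\Delta\le16\sigma/\Delta^2$. ∎

We say that $F$ has *exponent* $\kappa\in(0,1]$ if changing any one rate from $b$ to $a$ changes $F$ by $O(|\int_b^aV^{\kappa-1}|)$. If $F$ is continuous on $[0,1]^c$ and smooth in its interior, it suffices that $|\partial_yF|=O(V(\alpha_y)^{\kappa-1})$. Taking absolute values and averages preserves the property.

**Theorem 7** *If $F$ has exponent $\kappa$ and $\varepsilon\le1/4$, then $M(\varepsilon)=O(w(1/4)\,\varepsilon^{-2})$ for $\kappa>1/2$, and $M(\varepsilon)=O(w(\varepsilon)\,\varepsilon^{-1/\kappa})$ for $\kappa\le1/2$.*

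**Proof.** By concavity, $V(b+t(a-b))\ge2\min\{t,1-t\}\sigma$ for $0\le t\le1$. Therefore $|\int_b^aV^{\kappa-1}|\le\Delta\sigma^{\kappa-1}/\kappa$. If $F(\alpha)>F(\beta)+\varepsilon$, some class must have $\Delta=\Omega(\varepsilon\sigma^{1-\kappa})$. For this class, Lemma 6 gives
$$\sigma=\Omega(\varepsilon^{1/\kappa})\qquad\text{and}\qquad T=O\big(\sigma^{2\kappa-1}w(\sigma)/\varepsilon^2\big).$$
For $\kappa>1/2$, use $w(\sigma)\le w(1/4)\ln(1/\sigma)$. For $\kappa\le1/2$, insert the lower bound on $\sigma$. ∎

### 4.2 The Standard Utility Functions

**Theorem 8** *For all sufficiently small $\varepsilon$, and uniformly in $N,d,n,\delta$, the sample complexities are those of Table 2. The entries for $g^\theta(p-p_0)$ also hold for $g^\theta|p-p_0|$ and for the multi-class version $g^\theta\frac1c\sum_i|p_i-p_{0_i}|$.*

**Table 2:** Optimal sample sizes. Undefined values at $g\in\{0,1\}$ are filled in by continuity.

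| Utility | Order of $m^*(\varepsilon)$ |
|---|---|
| accuracy; information gain; $\frac g{1-g}(p-p_0)^2$; $g^\theta(p-p_0)$ with $\theta>\frac12$ | $\big(\min\{\ln N,\,d\}+\ln\frac1\delta\big)\,\varepsilon^{-2}$ |
| binomial test $\sqrt g\,(p-p_0)$; square root of $\frac g{1-g}(p-p_0)^2$ | $\big(\min\{\ln N,\,d\ln\frac1\varepsilon\}+\ln\frac1\delta\big)\,\varepsilon^{-2}$ |
| $g^\theta(p-p_0)$ with $0<\theta<\frac12$ | $\big(\min\{\ln N,\,d\ln\frac1\varepsilon\}+\ln\frac1\delta\big)\,\varepsilon^{-1/\theta}$ |

**Proof.** Let $u=g(p-p_0)=\pi_1(\alpha_1-g)$. This is linear in the rates. It is the covariance of the indicators of $h$ and of class 1, so $|u|\le\min\{g,1-g\}\le2V(g)$. By concavity, $g\ge V(g)\ge\pi_yV(\alpha_y)$. We obtain the following exponents.

- Accuracy is affine and has exponent 1.
- The utility $g^\theta(p-p_0)=ug^{\theta-1}$ has derivatives $O(g^{\theta-1})$, and hence exponent $\min\{\theta,1\}$.
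- The utility $\frac g{1-g}(p-p_0)^2=u^2/V(g)$ has bounded derivatives and exponent 1. Its square root $|u|/\sqrt{V(g)}$ has exponent $1/2$.
- The information gain $\sum_y\pi_y\mathrm{kl}(\alpha_y\|g)$ has derivatives $\pi_y\big(\ln\frac{\alpha_y}{1-\alpha_y}-\ln\frac g{1-g}\big)=O(\ln(1/V(\alpha_y)))$, so it has exponent $3/4$.

Theorems 3 and 7 now give the upper bounds.

For the lower bounds, suppose that two vectors differ in a single rate, with values $a$ and $b$, and that the first has a utility larger by more than $2\varepsilon$. Since $\mathrm{kl}(a\|b)\le(a-b)^2/V(b)$,
$$M(2\varepsilon)\ge \frac{V(b)\,w(V(b))}{(a-b)^2}.$$
For the first row, take $|a-b|=\Theta(\varepsilon)$ near an interior point where a partial derivative of $F$ is nonzero. For the other rows, compare $(2b,0,\dots,0)$ with $(b,0,\dots,0)$ for a suitable $b=\Theta(\varepsilon^{1/\theta})$, where $\theta=1/2$ in the second row. ∎

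The binomial test thus lies at a transition. Larger values of $\theta$ cost the same as accuracy, smaller values cost polynomially more, and at $\theta=1/2$ a logarithm appears.

Table 2 also settles two statements of Scheffer and Wrobel (2002). Their Theorem 11 claims order $\varepsilon^{-2}$ for the binomial test. Their Equation 80 evaluates to $\sqrt\varepsilon/2$, so their argument supports only $\varepsilon^{-4}$. The claimed order is nevertheless attainable, and it is optimal.

Their Theorem 12 claims that no sampling algorithm exists for $\frac g{1-g}(p-p_0)^2$, the common form of the Gini, twoing and chi-square criteria. This is false. Its proof lets $g$ approach 1 while $p$ stays fixed, but every database satisfies $|p-p_0|\le(1-g)/g$. That the Gini gain can be estimated is known from work on data streams (Rutkowski et al., 2013). Table 2 adds the optimal sample size.

### 4.3 Negative Results

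Although that example fails, the principle behind it is right: selection is possible exactly when estimation is.

**Theorem 9** *For any fixed $\pi,N,d,n,\delta$, the following are equivalent.*

1. *$m^*(\varepsilon)<\infty$ for every $\varepsilon>0$.*
2. *$F$ is uniformly continuous.*
3. *The utility of a hypothesis can be estimated to any accuracy and confidence from a number of examples that does not depend on the database.*

**Proof.** If $F$ is uniformly continuous, every pair in Equation 3 differs in some class by at least a fixed amount. Lemma 6 then gives $M(\varepsilon)<\infty$.

If it is not, then for some $\varepsilon$ there are arbitrarily close pairs whose utilities differ by more than $2\varepsilon$. Given rates at distance $\Delta\le1/2$, the one nearer to $1/2$ has $V\ge\Delta/3$. So one of the two divergences is at most $3\Delta$, and $T\ge1/(3\Delta)$. Hence $M(2\varepsilon)=\infty$. By Theorem 3, statements 1 and 2 are equivalent.

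Statement 2 implies statement 3 by Hoeffding's inequality for the empirical rates. Conversely, take records that consist of a class and one bit indicating coverage. Samples of size $m$ under rates $\alpha$ and $\beta$ are within total variation distance $m\|\alpha-\beta\|_\infty$. Statement 3 therefore forces the utilities of close vectors to be close. ∎

For example, confidence $p$ and lift $p/p_0$ cannot be sampled at a cost independent of the database: compare the rates $(t,0)$ and $(0,t)$ as $t\to0$. The same holds for any utility that jumps at a minimum support threshold.

The *costs* of selection and estimation can still be far apart. Let $F(\alpha)=\mathbf 1[\alpha_1>0]+\mathbf 1[\alpha_1\ge1/2]$, $\varepsilon=3/2$ and $d\ge\log_2N$. Equation 3 gives $m^*=\Theta(\ln(n/\delta))$, whatever the size of the hypothesis space. Estimating all utilities to within $\varepsilon/2$ would also solve the problem for $n=\lfloor N/2\rfloor$, so it needs $\Omega(\ln N)$ examples.

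## 5. The Leading Constant

For large finite hypothesis spaces we can remove the unspecified constant. In this section the VC dimension is unrestricted, and a hypothesis may take any fixed number $q$ of values. Its table $\alpha$ consists of the distributions $\alpha_y$ of its value in each class, and $F$ is any function of rational tables. This covers multiway splits, confusion matrices and association rules ($c=1$, $q=4$).

Let $I(u\|\beta)=\sum_y\pi_y\mathrm{KL}(u_y\|\beta_y)$. Let $\Gamma$ be the closure of the set of pairs $(\alpha,\beta)$ with $F(\alpha)>F(\beta)+\varepsilon$. For $0\le\rho\le1$, define
$$R_\rho=\inf\{s\ge0:\ I(u\|\beta)\le s\text{ and }I(u\|\alpha)\le\rho s\text{ for some }(\alpha,\beta)\in\Gamma\text{ and some real table }u\}.$$
In particular, $R_0=\inf_\Gamma I(\alpha\|\beta)$.

**Theorem 10** *Fix $F$, $\pi$ and $\varepsilon$. Let $N\to\infty$ with $\ln n/\ln N\to\rho$, $\delta\to0$ and $\ln(1/\delta)=o(\ln N)$. Then $m^*(\varepsilon)/\ln N\to1/R_\rho$.*

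**Proof.** We use the method of types (Cover and Thomas, 2006, Chapter 11). With $k_y=\lfloor m\pi_y\rfloor$ records of class $y$, there are at most $(m+1)^{cq}$ empirical tables. Under the true table $\beta$, the empirical table $u$ has probability between $(m+1)^{-cq}e^{-E(u,\beta)}$ and $e^{-E(u,\beta)}$, where $E(u,\beta)=\sum_yk_y\mathrm{KL}(u_y\|\beta_y)$.

*Upper bound.* Take $0<s<R_\rho$ and $m=(\ln N)/s$. Run WPU, but call $\beta$ plausible for the empirical table $u$ if
$$E(u,\beta)\le\ln(2N/\delta)+cq\ln(m+1).$$
The waiting time for each class has mean at most $m$ and variance $O(m)$, so the cost is at most $(1+o(1))m$.

With probability at least $1-\delta$, all true tables are plausible, and those of $G^*$ satisfy the same inequality with $n$ in place of $N$. As in Theorem 5, an error on this event produces $(\alpha,\beta)\in\Gamma$ and $u$ with $I(u\|\beta)\le s+o(1)$ and $I(u\|\alpha)\le\rho s+o(1)$. If such triples existed for infinitely many $N$, compactness and the lower semicontinuity of $I$ would give $R_\rho\le s$. So the algorithm is correct for large $N$.

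*Lower bound.* Take $s>R_\rho$ with a witness $(\alpha,\beta,u)$. Let $m=(1-\eta)(\ln N)/s$ for a small $\eta>0$. Use $N$ attributes, independent given the class, as hypotheses. A uniformly random set of $n$ of them has table $\alpha$, and the others have table $\beta$. We claim that $k_y$ records of each class identify this set with probability $o(1)$.

If $\rho>0$, round $u$ to an empirical table $\hat u=u+o(1)$ without enlarging its support. Each planted attribute shows $\hat u$ with probability at least $N^{-(1-\eta)\rho-o(1)}$. So with probability $1-o(1)$, one of them does. If $\rho=0$, then $u=\alpha$, and we let $\hat u$ be the empirical table of the first planted attribute. It is $u+o(1)$ with probability $1-o(1)$, and its support is again no larger.

In both cases, each unplanted attribute independently shows $\hat u$ with probability at least $N^{-(1-\eta)-o(1)}$. With probability $1-o(1)$, at least $N^{\eta/2}$ of them do. Exchanging any of these with the planted attribute that shows $\hat u$ leaves the likelihood unchanged. The planted set then has posterior probability at most $N^{-\eta/2}$, which proves the claim.

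For fixed $N$, the optimal probability of identification is continuous in $(\alpha,\beta)$. So the claim also holds for a nearby rational pair with $F(\alpha)>F(\beta)+\varepsilon$, for which the planted set is the only correct answer. With probability $1-o(1)$, a correct algorithm must therefore draw more than $k_y$ records of some class $y$. By the law of large numbers, its cost is at least $(1-o(1))m$. ∎

As an example, take $f=g(p-p_0)$ with two classes and $p_0=1/2$. Pinsker's inequality gives $I(u\|\beta)\ge8(F(u)-F(\beta))^2$, which is asymptotically attained near the rates $(1/2,1/2)$. For small $\varepsilon$, the limit in Theorem 10 is therefore
$$(1+o(1))\,\frac{(1+\sqrt\rho)^2}{8\varepsilon^2}.$$
The corresponding coefficient in Theorem 7 of Scheffer and Wrobel is $18/\varepsilon^2$. Any method that estimates all utilities to within $\varepsilon/2$ pays at least the price of $\rho=1$. For fixed $n$, that is four times the optimum.

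## 6. Discussion and Related Results

Selecting the best of several populations up to an indifference zone goes back to Bechhofer (1954), as does the use of instances with only two parameter values. Kalyanakrishnan et al. (2012) give bounds for selecting the largest means, and Wu and Chen (2026) study the least favorable binomial instance. In these problems the utility is a mean, and the populations are sampled separately.

For utilities that are not averages, the closest results are the upper bounds of Scheffer and Wrobel (2002) and Riondato and Vandin (2020). In classification, Dembczyński et al. (2017) and Yan et al. (2018) give upper bounds for functions of the confusion matrix under Lipschitz, monotonicity or margin assumptions. We know of no earlier matching bounds for arbitrary utilities.

Several of our tools are borrowed. Donoho and Liu (1991) describe the difficulty of estimating one functional by a Hellinger modulus. Equation 3 plays a similar role for selection, where the direction of the divergence and the effective number of hypotheses both matter. For testing two distributions with unequal error probabilities, see Pensia et al. (2024). Relative entropy regions are due to Hoeffding (1965). Van Parys et al. (2021) prove that optimizing the worst case over such a region is asymptotically optimal for expected costs, under a different criterion. Lemma 4 is a ratio-type inequality of the kind studied by Giné and Koltchinskii (2006), and we derive it from known techniques.

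The new step is a lower bound that uses nothing about $F$ except two of its values. The usual argument on a shattered set does not suffice. It produces hypotheses with many intermediate tables, on which an arbitrary utility may do anything, and it misses the factor $\ln(1/V(b))$. Appendix B forces the algorithm's choice to have *exactly* the bad table, while keeping the VC dimension small.

The results have limits. They count examples rather than computation, they assume known class frequencies, and the constant in Theorem 3 grows polynomially with $c$. They concern the hardest database and the hardest space with given $N$ and $d$, so early stopping as in GSS remains useful on easier instances. When $n>1/\delta$ and $d<\log_2N$, we do not know whether $M(2\varepsilon)$ can be replaced by $M(\varepsilon)$. This makes no difference for the utilities in Table 2.

## Appendix A. Proof of Lemma 4

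Chernoff's bound states that $\Pr[k\,\mathrm{kl}(\hat P(h)\|P(h))>t]\le2e^{-t}$. A union bound gives $k\,\mathrm{kl}\le\ln(4K/\delta)$ for all sets, with probability at least $1-\delta/2$. It remains to prove the bound in terms of $d$ with the same probability.

Sets of probability 0 or 1 have divergence zero. We treat the sets with $0<P(h)\le1/2$, and the others follow by complementation. Fix $j\ge1$, and let $b=2^{-j}$ and $\ell=dj+\ln(1/\delta)$. It suffices to show that, with probability at least $1-\delta2^{-j-2}$, all sets with $b/2<P(h)\le b$ satisfy $k\,\mathrm{kl}=O(\ell)$.

We use the theorem of Li et al. (2001). There is an absolute constant $A$ such that, for $\eta,\nu,\delta'\in(0,1/2]$ and
$$k\ge\frac A{\eta^2\nu}\Big(d\ln\frac1\nu+\ln\frac1{\delta'}\Big),$$
all sets in the family satisfy $|\hat P(h)-P(h)|\le\eta(\hat P(h)+P(h)+\nu)$ with probability at least $1-\delta'$.

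**Case (1): $kb\ge12A\ell$.** Apply this with $\nu=b$, $\delta'=\delta2^{-j-2}$ and $\eta=\sqrt{3A\ell/(kb)}$. We get $|\hat P(h)-P(h)|\le6\eta b$. Since $V(P(h))\ge b/4$, it follows that $k\,\mathrm{kl}\le144\eta^2kb=O(\ell)$.

**Case (2): $kb<12A\ell$.** We use a large second sample, as Komlós et al. (1992) do. Fix an integer $s\ge3e^2kb$ and draw $s/b$ further points. A fixed set with $P(h)\le b$ contains at most $2s$ of them with probability at least $1/2$.

The combined sample has at most $2s/b$ points. By Sauer's lemma, the number of traces on it is at most
$$\sum_{i\le d}\frac{(2s/b)^i}{i!}\le(2/b)^de^s.$$
Consider a trace with $t$ points. To have at least $s$ points in the first sample and at most $2s$ in the second, it needs $s'=\max\{s,t-2s\}\ge t/3$ points in the first. Under a random permutation of the combined sample, this has probability at most $\binom t{s'}(kb/s)^{s'}\le(3ekb/s)^s$. Writing $\psi(s)=s\ln\frac s{3e^2kb}$, we obtain
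$$\Pr\big[\exists h:\ P(h)\le b,\ k\hat P(h)\ge s\big]\le2(2/b)^de^{-\psi(s)}. \tag{7}$$

Apply Equation 7 to the least positive integer $s$ with $\psi(s)\ge5\ell$. Its right-hand side is at most $\delta2^{-j-2}$. Outside this event, every count $s=k\hat P(h)$ under consideration has $\psi(s)<5\ell$. Hence $s\le\max\{3e^3kb,5\ell\}=O(\ell)$, and
$$k\,\mathrm{kl}(\hat P(h)\|P(h))\le s\ln\frac{2s}{kb}+2kb=\psi(s)+s\ln(6e^2)+2kb=O(\ell).\qquad∎$$

## Appendix B. Proof of the Lower Bounds in Theorem 3

All distributions below are finitely supported with rational weights, so they are realized by finite databases. We first treat a single class. We need many sets of small VC dimension such that the rate of any one can be changed without changing the rate of any other. Hyperplanes over a finite field allow this because they are pairwise independent, a fact familiar from universal hashing (Carter and Wegman, 1979).

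**Lemma 11** *Let $a\in[0,1]$ and $b\in(0,1)$ be rational, let $d'\ge1$ be an integer, and let $K'$ be a positive integer or $\infty$. There are sets $S_1,\dots,S_J$ of VC dimension at most $d'$ and distributions $P_0,\dots,P_J$ such that*
$$J\le K',\qquad\ln J\ge\tfrac13\min\{\ln K',\ d'\ln(1/V(b))\},$$
*and for $1\le i,j\le J$ with $j\ne i$,*
$$P_i(S_i)=a,\qquad P_i(S_j)=b,\qquad\mathrm{KL}(P_i\|P_0)\le4\,\mathrm{kl}(a\|b).$$

**Proof.** By complementation, assume $b\le1/2$. For a prime $r$, let $\Omega=\mathbb F_r^{d'}\times\mathbb F_r$. Take $J=\min\{K',r^{d'}\}$ of the hyperplanes $\{(x,z):z=v\cdot x\}$, where $v\in\mathbb F_r^{d'}$.

Among any $d'+1$ points, one has an $x$ that is a linear combination of the others. If some hyperplane contains all these points, then every hyperplane through the others contains that one too. So the VC dimension is at most $d'$.

Under the uniform distribution, each hyperplane has probability $1/r$, and the intersection of any two has probability $1/r^2$. Thus hyperplane $j$ covers exactly a fraction $1/r$ of hyperplane $i$, and the same fraction of its complement.

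Let $P_0$ spread a mass $\omega$ uniformly on $\Omega$ and put mass $1-\omega$ on one extra point. We obtain $P_i$ by moving the signed mass $a-b$ to hyperplane $i$ from its complement in $\Omega$, keeping the distribution uniform on each part. This leaves the probability of every other hyperplane unchanged. It remains to choose $r$ and $\omega$ so that $P_0(S_j)=b$. The primes below exist by Bertrand's postulate.

If $a\le b$, take $r\in[1/(2b),1/b]$ and $\omega=br$, and put the extra point in none of the sets. Then $\omega-b\ge1/4$. Equation 5, the bound $\phi(x)\le(x-1)^2$ and Pinsker's inequality give
$$\mathrm{KL}(P_i\|P_0)=b\,\phi\Big(\frac ab\Big)+(\omega-b)\,\phi\Big(\frac{\omega-a}{\omega-b}\Big)\le\mathrm{kl}(a\|b)+4(a-b)^2\le3\,\mathrm{kl}(a\|b).$$

If $a>b$, take $r\in[1/b,2/b]$ and $\omega=(1-b)/(1-1/r)$, and put the extra point in all the sets. A hyperplane has mass $b'=\omega/r\in[b/4,b]$, and its complement in $\Omega$ has mass $1-b$. Since $\phi''$ decreases, $\phi(1+\lambda x)\le\lambda^2\phi(1+x)$ for $x\ge0$ and $\lambda\ge1$. With $\lambda=b/b'$, this gives
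$$\mathrm{KL}(P_i\|P_0)=b'\phi\Big(1+\frac{a-b}{b'}\Big)+(1-b)\,\phi\Big(\frac{1-a}{1-b}\Big)\le4\,\mathrm{kl}(a\|b).$$

In both cases the extra point does not affect the VC dimension, and $r^3\ge2/b\ge1/V(b)$ gives the bound on $J$. ∎

Now fix integer *quotas* $k_y\ge0$. Call a sampling procedure *frugal* if on every database, with probability at least $0.95$, it draws at most $k_y$ records of each class $y$.

We can generate the draws from a sequence of class labels and an independent stack of instances for each class. The law of the labels is the same for all databases. If we abort a procedure when it exceeds a quota, it becomes a randomized function of the first $k_y$ entries of each stack.

The next lemma hides a hypothesis in all classes at once. Let $B=480c^2$ and $\eta=1/(40cB)$.

**Lemma 12** *Let $\alpha,\beta\in\mathcal Q$ and $K\ge2$. Suppose that every class with $k_y>0$ satisfies*
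$$k_y\,\mathrm{kl}(\alpha_y\|\beta_y)\le\eta W_K(\beta_y)\qquad\text{or}\qquad k_y\,\mathrm{kl}(\beta_y\|\alpha_y)\le\eta\ln(1/\delta). \tag{8}$$
*Then there is a space $H_0$, with $2\le|H_0|\le K$ and VC dimension at most $d-1$, that has the following property. For every frugal procedure that names a member of $H_0$, there is a database on which some member has rates $\alpha$, but the named member has rates $\beta$ with probability greater than $\delta$.*

**Proof.** Call a class *wide* if $k_y>0$, the first inequality of Equation 8 holds, and $\Lambda_K(\beta_y)\ge B\ln(1/\delta)$. Call it *narrow* otherwise. A narrow class has $k_y=0$ or
$$k_y\min\{\mathrm{kl}(\alpha_y\|\beta_y),\ \mathrm{kl}(\beta_y\|\alpha_y)\}\le\eta(B+1)\ln(1/\delta). \tag{9}$$

*The hypothesis space.* We give the classes disjoint sets of instances. For a wide class, use Lemma 11 with
$$a=\alpha_y,\qquad b=\beta_y,\qquad K'=\lfloor K^{1/(c+1)}\rfloor,\qquad d'=\lfloor(d-1)/c\rfloor.$$
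Here $d'\ge d/(2c)$. Also $K^{1/(c+1)}\ge2$, since $\ln K\ge B$, and so $\ln K'\ge(\ln K)/(4c)$. The number $J_y$ of sets therefore satisfies $\ln J_y\ge\Lambda_K(\beta_y)/(12c)$. In a narrow class, an instance is a pair of bits.

A member of $H_0$ consists of an index $i_y\le J_y$ for each wide class, and one index $j\in\{1,2\}$. In a wide class it covers $S_{i_y}$. In a narrow class it covers the instances whose bit $j$ is 1.

If there is no wide class, then $|H_0|=2$. Otherwise $|H_0|\le2K^{c/(c+1)}\le K$. A shattered set contains at most $d'$ instances of each class, so the VC dimension is at most $cd'\le d-1$.

*A reference database.* In each wide class, draw an independent uniform index $Z_y$ and use the distribution $P_{Z_y}$. In each narrow class, make the two bits independent with a common rate. This rate is $\alpha_y$ if $\mathrm{kl}(\alpha_y\|\beta_y)\le\mathrm{kl}(\beta_y\|\alpha_y)$, and $\beta_y$ otherwise.

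For a wide class, the mutual information between $Z_y$ and the truncated stacks is at most
$$4k_y\mathrm{kl}(\alpha_y\|\beta_y)\le8\eta\Lambda_K(\beta_y).$$
By Fano's inequality, the procedure stays within its quotas and names $i_y=Z_y$ with probability at most
$$\frac{8\eta\Lambda_K(\beta_y)+\ln2}{\ln J_y}\le12c\Big(8\eta+\frac1B\Big)\le\frac1{20c}.$$
So with probability at least $0.9$, it stays within its quotas and misses every $Z_y$. For one value $j_0$, the event $E$ that it does so and also names $j=j_0$ has probability at least $0.45$.

*Changing the narrow classes.* In each narrow class, now give bit $j_0$ the rate $\beta_y$ and the other bit the rate $\alpha_y$. The member with indices $(Z_y)$ and $3-j_0$ has rates exactly $\alpha$. On $E$, the named member has rates exactly $\beta$.

Consider the joint law of the indices $Z_y$ and the truncated stacks. By Equation 9, the relative entropy of the reference law with respect to the new law is at most
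$$c\eta(B+1)\ln(1/\delta)<\tfrac1{20}\ln(1/\delta).$$
If $E$ now had probability at most $\delta$, data processing would make this entropy at least $\mathrm{kl}(0.45\|\delta)$. For $\delta\le1/4$, that is at least $\frac1{20}\ln(1/\delta)$. So $E$ has probability greater than $\delta$, and this remains true for some fixed value of the indices. ∎

**Proof of the lower bounds.** Let $\eta'=\eta/6$ and $C=60c/\eta'$. Let $\varepsilon'=\varepsilon$ in Cases (1) and (3) below, and $\varepsilon'=2\varepsilon$ in Case (2). Suppose that $m^*(\varepsilon)<m<M(\varepsilon')/C$ for some $m$. Then there are $\alpha,\beta$ with
$$F(\alpha)>F(\beta)+\varepsilon'\qquad\text{and}\qquad T(\alpha_y,\beta_y)>Cm\pi_y\ \text{ for all }y.$$

Set $k_y=\lfloor20cm\pi_y\rfloor$. By Wald's identity, an algorithm of cost at most $m$ draws at most $m\pi_y$ records of class $y$ in expectation. By Markov's inequality, it is frugal. So every admissible hypothesis space has a correct frugal algorithm.

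We have $k_y\le\eta'T(\alpha_y,\beta_y)/3$. By considering the largest summand of $T$, we can assign each class one of two types:

- A *forward* class has $k_y=0$ or $k_y\,\mathrm{kl}(\alpha_y\|\beta_y)\le\eta'W_N(\beta_y)$.
- A *backward* class has $k_y\,\mathrm{kl}(\beta_y\|\alpha_y)\le\eta'W_n(\alpha_y)$.

Let $\gamma\in\mathcal Q$ agree with $\alpha$ on the forward classes and with $\beta$ on the backward classes.

We will pad hypothesis spaces with *dummies*. To do so, append to each record an independent bit of rate $\alpha_y$, and let every dummy cover the records whose bit is 1. Dummies have rates $\alpha$, and together they raise the VC dimension by at most one. A procedure can simulate the extra bit by itself.

**Case (1): $n\le\max\{1/\delta,1000\}$.** Let $K=N-n+1\ge\sqrt N$. Then $W_N\le2W_K$ and $W_n\le6\ln(1/\delta)$, so Lemma 12 applies. Add $n-1$ dummies to $H_0$ and run a correct frugal algorithm. Its output contains a member of $H_0$, and we name the first one.

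On the database given by the lemma, at least $n$ hypotheses have rates $\alpha$. If the named member has rates $\beta$, one of these has been omitted, and Equation 1 fails. This happens with probability greater than $\delta$, a contradiction.

**Case (2): any $n$, with $\varepsilon'=2\varepsilon$.** Suppose first that $F(\gamma)>F(\beta)+\varepsilon$. These two vectors differ only on forward classes. The argument of Case (1) therefore applies for any $n$, with $\gamma$ in place of $\alpha$, also for the dummies.

Otherwise $F(\alpha)>F(\gamma)+\varepsilon$, and these two vectors differ only on backward classes. Apply Lemma 12 to the pair $(\gamma,\alpha)$ with $K=n+1$, so that a *bad* hypothesis is hidden. Pad $H_0$ to size $n+1$ with dummies. A correct frugal algorithm omits exactly one hypothesis. We name that hypothesis, or an arbitrary member of $H_0$ if a dummy is omitted.

On the database given by the lemma, the omitted hypothesis has rates $\alpha$ with probability greater than $\delta$. The member with rates $\gamma$ has then been returned, which violates Equation 1.

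**Case (3): $d\ge\log_2N$ and $n>\max\{1/\delta,1000\}$.** Use $N$ binary attributes, independent given the class, as hypotheses. A uniformly random set of $n$ of them has rates $\alpha$, and the others have rates $\beta$. The planted set is the only correct answer.

Let $Q_\alpha,Q_\beta,Q_\gamma$ be the laws of one attribute's values on the truncated stacks under the respective rates. Since $W_N\le2\ln N$ and $W_n\le2\ln n$,
$$\mathrm{KL}(Q_\gamma\|Q_\beta)\le\tfrac14\ln N,\qquad\mathrm{KL}(Q_\gamma\|Q_\alpha)\le\tfrac14\ln n.$$
Let $t\in(0,\infty)$ be a median, under $Q_\gamma$, of the likelihood ratio $\lambda=Q_\alpha/Q_\beta$. By data processing, an event of $Q_\gamma$-probability at least $1/2$ has probability at least $\frac14e^{-2\mathrm{KL}(Q_\gamma\|Q)}$ under any law $Q$. Hence
$$Q_\alpha(\lambda\le t)\ge\frac1{4\sqrt n},\qquad Q_\beta(\lambda\ge t)\ge\frac1{4\sqrt N}.$$

Except with probability $e^{-\sqrt n/4}+e^{-\sqrt N/8}<0.1$, some planted attribute has $\lambda\le t$ and some unplanted attribute has $\lambda\ge t$. Exchanging the two does not decrease the likelihood, so the planted set then has posterior probability at most $1/2$. A frugal algorithm therefore succeeds with probability at most $0.05+0.1+0.5<1-\delta$, a contradiction.

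Case (2) proves the general lower bound. Cases (1) and (3) together prove the lower bound at the same $\varepsilon$. ∎

## References

R. Bechhofer. A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Annals of Mathematical Statistics*, 25, 1954.

J. L. Carter and M. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18, 1979.

T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

K. Dembczyński, W. Kotłowski, O. Koyejo, and N. Natarajan. Consistency analysis for binary classification revisited. In *International Conference on Machine Learning*, 2017.

D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 19, 1991.

E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability*, 34, 2006.

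W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics*, 36, 1965.

S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. In *International Conference on Machine Learning*, 2012.

W. Klösgen. Explora: A multipattern and multistrategy discovery assistant. In *Advances in Knowledge Discovery and Data Mining*. AAAI, 1996.

J. Komlós, J. Pach, and G. Woeginger. Almost tight bounds for ε-nets. *Discrete and Computational Geometry*, 7, 1992.

Y. Li, P. Long, and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 62, 2001.

O. Maron and A. Moore. Hoeffding races: Accelerating model selection search for classification and function approximation. In *Advances in Neural Information Processing Systems*, 1994.

L. Pellegrina, C. Cousins, F. Vandin, and M. Riondato. MCRapper: Monte-Carlo Rademacher averages for poset families and approximate pattern mining. In *International Conference on Knowledge Discovery and Data Mining*, 2020.

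A. Pensia, V. Jog, and P.-L. Loh. The sample complexity of simple binary hypothesis testing. In *Conference on Learning Theory*, 2024.

M. Riondato and F. Vandin. MiSoSouP: Mining interesting subgroups with sampling and pseudodimension. *ACM Transactions on Knowledge Discovery from Data*, 14(5), 2020.

L. Rutkowski, L. Pietruczuk, P. Duda, and M. Jaworski. Decision trees for mining data streams based on the McDiarmid's bound. *IEEE Transactions on Knowledge and Data Engineering*, 25, 2013.

T. Scheffer and S. Wrobel. Finding the most interesting patterns in a database quickly by using sequential sampling. *Journal of Machine Learning Research*, 3:833–862, 2002.

H. Toivonen. Sampling large databases for association rules. In *VLDB Conference*, 1996.

B. Van Parys, P. Mohajerin Esfahani, and D. Kuhn. From data to decisions: Distributionally robust optimization is optimal. *Management Science*, 67, 2021.

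Y. Wu and P. Chen. Least-favorable location for binomial top-$t$ selection. arXiv:2609.03466, 2026.

B. Yan, O. Koyejo, K. Zhong, and P. Ravikumar. Binary classification with karmic, threshold-quasi-concave metrics. In *International Conference on Machine Learning*, 2018.
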